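# The Minimax Threshold of Fisher's Linear Discriminant

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher's linear discriminant is the standard classifier for two Gaussian classes with a common unknown covariance. It has long been known to be minimax among affine-invariant rules. To our knowledge, whether it is minimax among *all* classifiers has remained open. We settle this question for balanced classes. At every finite sample size, and in every dimension $d\ge2$ where the rule is defined, it is **not** minimax. In the proportional limit $d/n\to\rho<1$, it is asymptotically minimax **if and only if** the allowed condition number is at least $(1+s)/(1-\rho)$, where $s$ is the signal-to-noise ratio. We also determine the exact limiting minimax error in a wide range of other regimes, including every $\rho\ge1$, where it is approached by positive mixtures of ridge discriminants.

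## 1 Introduction

Two Gaussian classes with a shared covariance form a basic test bed for comparing classifiers. The plug-in rule for this model is Fisher's discriminant (Fisher, 1936). Its competitors either change the training loss, as in logistic regression and label smoothing, or regularize the covariance (Friedman, 1989). The errors of many such methods are known precisely. Much less is known about the best worst-case error that any method can guarantee.

The natural candidate is Fisher's rule itself, which is minimax within the class of invariant rules (Das Gupta, 1965). The usual way to remove an invariance restriction is the Hunt–Stein theorem. It does not apply here, because the affine group is not amenable for $d\ge2$.

In this work we show that the restriction cannot be removed, and we determine when its cost vanishes in high dimension. Let $n$ be the sample size and $s$ the signal-to-noise ratio, and let the covariance have spectrum in $[1/\kappa,1]$. Our main contributions are the following.

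- **Failure of minimaxity at every sample size:** For all $2\le d\le n-2$ and $s>0$, some classifier has strictly smaller worst-case error than Fisher's rule, even when the covariance is unrestricted (Theorem 3.4). Consequently, no objective that depends only on the training logits and labels, and has a unique minimizer, yields a minimax linear classifier.

- **A sharp threshold:** When $d/n\to\rho\in(0,1)$, Fisher's rule is asymptotically minimax exactly when
$$\kappa\ \ge\ \kappa_c:=\frac{1+s}{1-\rho}$$
(Theorem 6.1). From this value on, no form of shrinkage or nonlinear learning improves the limiting worst-case error.

- **The exact minimax error:** We give a variational formula for the limiting minimax error (Theorem 6.2). It holds whenever $\kappa(1-\rho)\le1$, which includes all $\rho\ge1$, and whenever $\kappa(1-\rho)\ge1+s$. It also holds for every $\kappa$ when $s\le8\rho$, where it reduces to a one-dimensional maximization.

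## 2 Related Work

**Decision theory of discriminant analysis.** Das Gupta (1965) proved minimaxity for known covariance, and minimaxity among invariant rules for unknown covariance. Kiefer and Schwartz (1965) proved admissibility, using priors whose precision matrix has the form $I+\eta\eta^\top$. Our lower bound uses their device. We add a Gaussian factor and tune it so that the prior concentrates on a prescribed spectrum.

The idea of beating a fully invariant procedure by passing to a triangular subgroup is due to Stein (James and Stein, 1961). Giri, Kiefer and Stein (1963) used this reduction for Hotelling's $T^2$ test, and our density (3) is a two-block version of theirs. In the case they solved, the test *is* minimax, in contrast with what we find for classification.

**High-dimensional asymptotics.** The limiting error of Fisher's rule goes back to Deev (1970) and Raudys (1972). Bickel and Levina (2004) studied the worst-case errors of Fisher's rule and naive Bayes under spectral and separation constraints like ours. Dobriban and Wager (2018) computed the limiting error of ridge discriminants and compared the worst cases of these two rules. Lolas (2020) studied nonlinear shrinkage. These results concern specified families of classifiers. Lower bounds over all classifiers, such as those of Cai and Zhang (2019) for sparse discriminants, determine rates rather than limiting errors.

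**Optimal losses and learning curves.** Efron (1975) compared Fisher's rule with logistic regression in fixed dimension. Mai and Liao (2019) and Taheri et al. (2020) showed that the square loss is asymptotically optimal among convex losses for Gaussian mixtures. Theorem 6.1 identifies when the optimality of the unregularized rule extends, in the minimax sense, to all learning algorithms. Monotonicity of learning curves, which appears in Corollary 3.3, was raised as a general question by Viering et al. (2019).

## 3 Fisher's Rule at Finite Sample Size

### 3.1 Setup: Two Gaussian Classes with Unknown Covariance

We observe independent $x_i\sim\mathcal N(\mu_{y_i},\Sigma)$ in $\mathbb R^d$, for $i=1,\dots,n$. The labels $y_i=\pm1$ are fixed, with $n/2$ of each sign. An independent test point $x_0\sim\mathcal N(\mu_{y_0},\Sigma)$ has a uniformly random hidden label $y_0$. A classifier is any measurable, possibly randomized, prediction of $y_0$ from these data. Its error is the probability of a wrong prediction, taken over both training and test data.

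Put $\mu=(\mu_+-\mu_-)/2$ and call $\mu^\top\Sigma^{-1}\mu$ the signal-to-noise ratio (SNR). For $s>0$ and $\kappa>1$, define
$$\Theta(s,\kappa)=\{(\mu_+,\mu_-,\Sigma):\ \mu^\top\Sigma^{-1}\mu\ge s,\ \ \kappa^{-1}I\preceq\Sigma\preceq I\}.$$
For $\kappa=\infty$ we allow every $\Sigma\succ0$. The minimax error $\mathcal E^*_{n,d}(s,\kappa)$ is the infimum, over classifiers, of the supremum of the error over $\Theta(s,\kappa)$.

Let
$$\bar x=\frac1n\sum_{i=1}^n x_i,\qquad \hat\mu=\frac1n\sum_{i=1}^n y_ix_i,\qquad S=\frac1n\sum_{i=1}^n(x_i-\bar x-y_i\hat\mu)(x_i-\bar x-y_i\hat\mu)^\top .$$
The variables $\hat\mu\sim\mathcal N(\mu,\Sigma/n)$, $\ y_0(x_0-\bar x)\sim\mathcal N(\mu,(1+1/n)\Sigma)$ and $nS\sim\mathrm{Wishart}(n-2,\Sigma)$ are independent. Hence, for $w=w(\hat\mu,S)$, the rule $\operatorname{sign}(w^\top(x_0-\bar x))$ has error
$$\mathbb E\,\Phi\!\left(-\frac{w^\top\mu}{\sqrt{(1+1/n)\,w^\top\Sigma w}}\right),\tag{1}$$
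where $\Phi$ is the standard normal distribution function.

Fisher's rule takes $w=S^{-1}\hat\mu$ and requires $d\le n-2$, which we assume throughout this section. Its error $\mathcal E^F_{n,d}$ depends only on the SNR. For $d\ge2$ it is strictly decreasing in the SNR (Lemma A.1), so its worst-case error on $\Theta(s,\kappa)$ is $\mathcal E^F_{n,d}(s)$.

### 3.2 Optimality among Invariant Rules

Stack $x_1,\dots,x_n,x_0$ as rows. Project the columns onto an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{n+1}$ whose first two vectors are proportional to $(y_1,\dots,y_n,0)$ and $(-1,\dots,-1,n)$. This gives an $n\times d$ matrix $X$. Its first two rows are $\sqrt n\,\hat\mu^\top$ and $\sqrt{n/(n+1)}\,(x_0-\bar x)^\top$, and the outer products of the remaining rows sum to $nS$.

Given $y_0=\pm1$, the rows are independent Gaussian vectors with covariance $\Sigma$, and
$$\mathbb E X=\ell\,v_\pm\mu^\top,\qquad v_\pm=\cos\vartheta\,e_1\pm\sin\vartheta\,e_2,\qquad \tan\vartheta=\frac1{\sqrt{n+1}},\qquad \ell^2=\frac{n(n+2)}{n+1}.$$

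Write $P_{\mathcal C}$ for the orthogonal projection onto a subspace $\mathcal C$. Let $M(a,b,x)=\sum_{j\ge0}\frac{(a)_j}{(b)_j}\frac{x^j}{j!}$ be Kummer's function, where $(a)_j$ is the rising factorial.

**Lemma 3.1 (Law of the column space).** *Let $Y$ be an $m\times k$ matrix, $1\le k\le m$, with independent unit-variance Gaussian entries and mean $v\theta^\top$. Relative to the uniform law on $k$-dimensional subspaces, its column space $\mathcal C$ has density*
$$e^{-\|v\|^2\|\theta\|^2/2}\,M\!\left(\tfrac m2,\tfrac k2,\tfrac12\|\theta\|^2\|P_{\mathcal C}v\|^2\right).\tag{2}$$

*Proof.* After rotating the columns, we may take $\theta=\|\theta\|e_1$. The likelihood ratio against the centered law is then $\exp(-\|v\|^2\|\theta\|^2/2+\|\theta\|v^\top\xi)$, where $\xi$ is the first column. Under the centered law, conditionally on $\mathcal C$, the vector $\xi$ has a $\chi_m$ length and an independent uniform direction in $\mathcal C$. The odd conditional moments of $v^\top\xi$ therefore vanish, and
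$$\mathbb E[(v^\top\xi)^{2j}\mid\mathcal C]=\|P_{\mathcal C}v\|^{2j}\,2^j\,\frac{(m/2)_j(1/2)_j}{(k/2)_j}.$$
Sum the exponential series, using $(2j)!=4^jj!\,(1/2)_j$. ∎

Call a classifier *affine-invariant* if its prediction is unchanged when one invertible affine map is applied to all $n+1$ inputs. The next statement is classical in substance (Das Gupta, 1965). We include a proof because we need its description of Fisher's rule.

**Proposition 3.2 (Best invariant rule).** *Let $\mathcal C$ be the column space of $X$ and let $R_\pm=\|P_{\mathcal C}v_\pm\|^2$. Fisher's rule equals $\operatorname{sign}(R_+-R_-)$. At every parameter value, it has the smallest error among affine-invariant classifiers.*

*Proof.* Let $U$ be the $d\times2$ matrix whose columns are the first two rows of $X$, and set $K=U^\top(nS)^{-1}U$. The upper-left $2\times2$ block of $P_{\mathcal C}$ is
$$U^\top(nS+UU^\top)^{-1}U=I-(I+K)^{-1}.$$
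Thus $R_+-R_-=2\sin(2\vartheta)K_{12}/\det(I+K)$, which has the sign of $\hat\mu^\top S^{-1}(x_0-\bar x)$.

Two full-rank data sets with the same $\mathcal C$ differ by an invertible affine map, so an invariant classifier is a function of $\mathcal C$. Apply Lemma 3.1 to $X\Sigma^{-1/2}$. The densities of $\mathcal C$ under $y_0=\pm1$ are one nondecreasing function, evaluated at $R_\pm$. Choosing the larger density is optimal. ∎

**Corollary 3.3 (Losses and learning curves).** *Consider a linear classifier with intercept that is the almost surely unique minimizer of an objective depending only on the training logits and labels. Its error is at least that of Fisher's rule. Moreover, $\mathcal E^F_{n+2,d}(s)\le\mathcal E^F_{n,d}(s)$.*

*Proof.* An affine change of inputs only reparametrizes the logits, so the first classifier is invariant. So is Fisher's rule applied after discarding one sample from each class. ∎

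Logistic regression with label smoothing is one classifier covered by this corollary.

### 3.3 Failure of Minimaxity

We now improve on Fisher's rule by using one more piece of information, the direction of the first column of $X$.

**Theorem 3.4 (Fisher's rule is not minimax).** *For all $2\le d\le n-2$, $s>0$ and $\kappa\in(1,\infty]$,*
$$\mathcal E^*_{n,d}(s,\kappa)<\mathcal E^F_{n,d}(s).$$
*In particular, no affine-invariant classifier is minimax.*

*Proof.* It suffices to treat $\kappa=\infty$.

**Step 1: a reduced experiment.** Let $q$ be the unit vector along the first column of $X$, taken up to sign. We consider rules that depend only on $(q,\mathcal C)$. Write $\Sigma=LL^\top$ with $L$ lower triangular. Replacing $X$ by $XL^{-\top}$ leaves $(q,\mathcal C)$ unchanged and whitens the noise. The mean becomes $v_\pm\theta^\top$, with $\theta=\ell L^{-1}\mu$. Put
$$\lambda=\|\theta\|^2/2=\tfrac12\ell^2\,\mu^\top\Sigma^{-1}\mu,\qquad \omega=\theta_1^2/\|\theta\|^2\in[0,1],\qquad r_\pm=(q^\top v_\pm)^2 .$$

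Apply Lemma 3.1 to the first column. Then apply it, conditionally on $q$, to the other $d-1$ columns projected onto $q^\perp$. Relative to the rotation-invariant law, $(q,\mathcal C)$ has density $e^{-\lambda}F_\omega(\lambda r_\pm,\lambda(R_\pm-r_\pm))$, where
$$F_\omega(x,z)=e^{(1-\omega)x}\,M\!\left(\tfrac n2,\tfrac12,\omega x\right)M\!\left(\tfrac{n-1}2,\tfrac{d-1}2,(1-\omega)z\right).\tag{3}$$
The error of each such rule is therefore a continuous function of $(\lambda,\omega)$ alone.

Fix the SNR at $s$, which fixes $\lambda$. Suppose, for a contradiction, that no randomized rule based on $(q,\mathcal C)$ has maximal error over $\omega\in[0,1]$ below $\mathcal E^F_{n,d}(s)$. By the minimax theorem (Fact A.2), there is a prior $\pi$ on $[0,1]$ under which every such rule has average error at least $\mathcal E^F_{n,d}(s)$. Fisher's rule is then Bayes for $\pi$ in the reduced experiment. With $F=\int F_\omega\,d\pi(\omega)$, this means that
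$$(R_+-R_-)\Big[F\big(\lambda r_+,\lambda(R_+-r_+)\big)-F\big(\lambda r_-,\lambda(R_--r_-)\big)\Big]\ge0\tag{4}$$
almost everywhere. By continuity, (4) holds for every $(q,\mathcal C)$.

**Step 2: a point on the decision boundary.** Take $0<R<2\sin^2\vartheta$, and set $\beta_1=R/(2\cos^2\vartheta)$ and $\beta_2=R/(2\sin^2\vartheta)$. Then $0<\beta_1<\beta_2<1$. Define
$$f_1=\sqrt{\beta_1}\,e_1+\sqrt{1-\beta_1}\,e_3,\qquad f_2=\sqrt{\beta_2}\,e_2+\sqrt{1-\beta_2}\,e_4,$$
$$\mathcal C=\operatorname{span}(f_1,f_2,e_5,\dots,e_{d+2}),\qquad q=(f_1+f_2)/\sqrt2 .$$
This uses $2\le d\le n-2$. We have $P_{\mathcal C}v_\pm=\sqrt{R/2}\,(f_1\pm f_2)$, so $R_+=R_-=r_+=R$ and $r_-=0$.

Rotating $(q,\mathcal C)$ through an angle $-\varepsilon$ in the $(e_1,e_2)$-plane gives
$$R_+-R_-=(\beta_2-\beta_1)\sin2\vartheta\,\sin2\varepsilon ,$$
which changes sign at $\varepsilon=0$. By (4) and continuity, the bracket in (4) vanishes at $\varepsilon=0$. That is, $F(\lambda R,0)=F(0,\lambda R)$. Both sides are entire in $R$, so
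$$F(x,0)=F(0,x)\qquad\text{for all }x>0.\tag{5}$$

**Step 3: the two sides grow differently.** Recall that $M(a,b,x)\sim\frac{\Gamma(b)}{\Gamma(a)}e^xx^{a-b}$ as $x\to\infty$. By Fatou's lemma,
$$\liminf_{x\to\infty}\frac{F(x,0)}{e^xx^{(n-1)/2}}\ \ge\ \frac{\Gamma(1/2)}{\Gamma(n/2)}\int\omega^{(n-1)/2}\,d\pi(\omega).$$
On the other hand,
$$F(0,x)\le M\!\left(\tfrac{n-1}2,\tfrac{d-1}2,x\right)=O\big(e^xx^{(n-d)/2}\big).$$
Since $d\ge2$, (5) forces $\pi=\delta_0$. But then $F(x,0)=e^x$, whereas $F(0,x)=M(\frac{n-1}2,\frac{d-1}2,x)>e^x$ because $n>d$. This contradicts (5).

**Step 4: larger SNR.** Some rule $\varphi$ therefore has maximal error below $\mathcal E^F_{n,d}(s)$ at SNR $s$. By continuity and compactness, there are $s_1>s$ and $\delta>0$ such that its error is at most $\mathcal E^F_{n,d}(s)-\delta$ whenever the SNR lies in $[s,s_1]$.

Use $\varphi$ with probability $\varepsilon$ and Fisher's rule otherwise. For SNR in $[s,s_1]$, the error is at most $\mathcal E^F_{n,d}(s)-\varepsilon\delta$. For larger SNR, it is at most $\mathcal E^F_{n,d}(s_1)+\varepsilon$. By Lemma A.1, both bounds are below $\mathcal E^F_{n,d}(s)$ for small $\varepsilon>0$. ∎

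## 4 Mixtures of Ridge Discriminants

We now let $d/n\to\rho\in(0,\infty)$ and ask whether the gap in Theorem 3.4 survives. In this section and the next, $\kappa$ is finite.

### 4.1 A Family of Directions

Let $\bar p=\min(1,1/\rho)$. For $p\in(0,\bar p)$ and $\sigma\in[1/\kappa,1]$, define
$$k_p(\sigma)=\frac{\sigma}{1-p+p\sigma}.$$
This function is positive and increasing in $\sigma$, with $k_p(1)=1$.

Write $\langle g\rangle_H=\int g\,dH$. Call a deterministic sequence $(\mu,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq I$ *regular*, with limit $(s',\nu,H)$, if for every continuous $g$,
$$\mu^\top\Sigma^{-1}g(\Sigma)\mu\to s'\langle g\rangle_\nu,\qquad \tfrac1d\operatorname{tr}g(\Sigma)\to\langle g\rangle_H .$$
Here $s'\in(0,\infty)$, and $\nu,H$ are probability measures on $[1/\kappa,1]$. The measure $\nu$ records where the signal lies in the spectrum, and $H$ describes the bulk. Set
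$$\zeta_p=\frac{1-p}{p}\big(1-\rho p\langle k_p\rangle_H\big)>0,\qquad u_p=\frac{\zeta_p}{1-p}(S+\zeta_pI)^{-1}\hat\mu .$$

The penalty $\zeta_p$ depends on the unknown $H$. We estimate it by the unique solution $\hat\zeta_p>0$ of
$$\frac{\zeta}{1-\frac1n\operatorname{tr}S(S+\zeta I)^{-1}}=\frac{1-p}{p},\tag{6}$$
and write $\hat u_p$ for $u_p$ with $\hat\zeta_p$ in place of $\zeta_p$.

**Lemma 4.1 (Signal and noise).** *Along a regular sequence, let $\hat\mu\sim\mathcal N(\mu,\Sigma/n)$, and let $nS$ be an independent Wishart matrix with covariance $\Sigma$ and $n-1$ or $n-2$ degrees of freedom. Then, in probability,*
$$u_p^\top\mu\to s'\langle k_p\rangle_\nu,\qquad u_p^\top\Sigma u_{p'}\to\frac{s'\langle k_pk_{p'}\rangle_\nu+\rho\langle k_pk_{p'}\rangle_H}{1-\rho pp'\langle k_pk_{p'}\rangle_H}.$$
*The same limits hold for $\hat u_p$.*

The proof is in Appendix B.

### 4.2 Consequence: A Worst-Case Guarantee

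Let $\mathcal A$ be the cone of finitely supported nonnegative measures on $(0,\bar p)$. For $\alpha\in\mathcal A$, define
$$J(\alpha,\sigma)=2s\int k_p(\sigma)\,d\alpha(p)-\iint\frac{s\,k_p(\sigma)k_{p'}(\sigma)+\rho}{1-\rho pp'}\,d\alpha(p)\,d\alpha(p'),$$
and
$$V=V(\rho,s,\kappa)=\sup_{\alpha\in\mathcal A}\ \min_{1/\kappa\le\sigma\le1}J(\alpha,\sigma).\tag{7}$$
Expanding $(1-\rho pp')^{-1}$ as a geometric series shows that the kernel in $J$ is positive semidefinite. Hence $J$ is concave in $\alpha$. Taking $\alpha$ of small total mass shows that $V>0$.

Write $J(\alpha,\nu)=\int J(\alpha,\sigma)\,d\nu(\sigma)=2sa-sb-c$, where
$$a=\int\langle k_p\rangle_\nu\,d\alpha,\qquad b=\iint\frac{\langle k_pk_{p'}\rangle_\nu}{1-\rho pp'}\,d\alpha\,d\alpha,\qquad c=\iint\frac{\rho}{1-\rho pp'}\,d\alpha\,d\alpha .$$
For $\alpha\ne0$, let $\Lambda_s(\alpha,\nu)=s^2a^2/(sb+c)$. Then
$$\Lambda_s(\alpha,\nu)=\max_{t\ge0}J(t\alpha,\nu),\qquad \Lambda_s\le\Lambda_{s'}\le(s'/s)^2\Lambda_s\quad\text{for }s'\ge s.\tag{8}$$

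**Proposition 4.2 (Upper bound).** *Suppose $J_\alpha:=\min_\sigma J(\alpha,\sigma)>0$. The linear rule with $w=\int\hat u_p\,d\alpha(p)$ has worst-case error on $\Theta(s,\kappa)$ at most $\Phi(-\sqrt{J_\alpha})+o(1)$. Hence*
$$\limsup\mathcal E^*_{n,d}(s,\kappa)\le\Phi(-\sqrt V).$$

*Proof.* Take any sequence of parameters in $\Theta(s,\kappa)$. By passing to a subsequence, we may assume that the spectral distribution converges, and that the sequence either is regular with $s'\ge s$ or has diverging SNR.

In the regular case, the limit of $\hat u_p^\top\Sigma\hat u_{p'}$ in Lemma 4.1 is increasing in $\langle k_pk_{p'}\rangle_H$, and this quantity is at most $1$. Because $\alpha$ is nonnegative, the margin $w^\top\mu/\sqrt{w^\top\Sigma w}$ has a limit of at least $\sqrt{\Lambda_{s'}(\alpha,\nu)}$, with equality when $H=\delta_1$. By (8), $\Lambda_{s'}(\alpha,\nu)\ge J(\alpha,\nu)\ge J_\alpha$. Now apply (1).

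In the divergent case, $\|\mu\|\to\infty$ while $\|\hat\mu-\mu\|=O_P(1)$. With probability tending to one, $\|S\|$ is bounded and each $\hat\zeta_p$ is close to $\zeta_p$ (Appendix B). On this event $w=Q\hat\mu$, where $Q$ is symmetric with eigenvalues in a fixed compact subset of $(0,\infty)$. The margin therefore diverges, and the error tends to zero. ∎

## 5 Priors for Which Ridge Mixtures Are Bayes

**Geometric Intuition.** Ridge regularization suppresses directions of low variance. It is therefore most harmful when the signal lies in a few such directions and all other directions have the largest allowed variance. We construct priors with this geometry whose Bayes rules can be computed exactly.

### 5.1 The Exact Bayes Rule

Fix $r\ge1$, a nonzero $\gamma\in\mathbb R^r$ and an $r\times r$ matrix $Z\succ0$. For $\eta\in\mathbb R^{d\times r}$, set
$$\Sigma=(I+\eta\eta^\top)^{-1},\qquad \mu_\pm=\pm\Sigma\eta\gamma .$$
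With $G=\eta^\top\eta$, the SNR is $s(\eta)=\gamma^\top G(I+G)^{-1}\gamma$. Give $\eta$ the density proportional to
$$\det(I+G)^{-(n+1)/2}\exp\!\Big(\tfrac{n+1}2s(\eta)-\tfrac n2\operatorname{tr}ZG\Big).\tag{9}$$
This prior is proper, since it is a Gaussian density times a bounded function.

Let $(\zeta_j,o_j)$ be the eigenvalues and orthonormal eigenvectors of $Z$. Put
$$\tilde S=\frac1n\sum_{i=1}^n(y_ix_i-\hat\mu)(y_ix_i-\hat\mu)^\top,\qquad R_j=(\tilde S+\zeta_jI)^{-1}.$$
Given $\eta$, the matrix $n\tilde S$ is Wishart with $n-1$ degrees of freedom and is independent of $\hat\mu$.

**Proposition 5.1 (Bayes rule).** *For every $n$ and $d$, the classifier $\operatorname{sign}\big(\sum_jc_j\,x_0^\top R_j\hat\mu\big)$ is Bayes under (9), where*
$$c_j=\frac{(o_j^\top\gamma)^2}{\big(1+\hat\mu^\top R_j\hat\mu\big)\big(1+\frac1nx_0^\top(\tilde S+\hat\mu\hat\mu^\top+\zeta_jI)^{-1}x_0\big)} .$$

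*Proof.* Let $A=\sum_{i=0}^nx_ix_i^\top$ and $h=n\hat\mu+y_0x_0$. Up to a factor free of $(\eta,y_0)$, the likelihood is
$$\det(I+G)^{(n+1)/2}\exp\!\Big(-\tfrac{n+1}2s(\eta)-\tfrac12\operatorname{tr}\eta^\top A\eta+h^\top\eta\gamma\Big).$$
Multiplying by (9) cancels the determinant and $s(\eta)$. What remains is a product of Gaussian integrals in the vectors $\eta o_j$. The posterior probability of $y_0$ is therefore proportional to
$$\exp\!\Big(\tfrac12\sum_j(o_j^\top\gamma)^2\,h^\top(A+n\zeta_jI)^{-1}h\Big).$$
The more probable label is the sign of $\sum_j(o_j^\top\gamma)^2x_0^\top(A+n\zeta_jI)^{-1}\hat\mu$. Finally, $A=n\tilde S+n\hat\mu\hat\mu^\top+x_0x_0^\top$, and two applications of the Sherman–Morrison formula give the stated form. ∎

### 5.2 Tuning the Prior

Let $\nu=\sum_{j=1}^r\nu_j\delta_{\sigma_j}$ be a probability measure with all $\sigma_j\in(1/\kappa,1)$. Define
$$Z_s(\nu)=\operatorname{diag}\!\left(\frac{\sigma_j(\rho-1+\sigma_j)}{1-\sigma_j}\right)+s\,zz^\top,\qquad z_j=\sigma_j\sqrt{\frac{\nu_j}{1-\sigma_j}} .\tag{10}$$
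Call $\nu$ *attainable* if $Z_s(\nu)\succ0$.

**Proposition 5.2 (Lower bound).** *If $\nu$ is attainable and has $r$ atoms, then*
$$\liminf\mathcal E^*_{n,d}(s,\kappa)\ge\Phi\Big(-\sup_\alpha\sqrt{\Lambda_s(\alpha,\nu)}\Big),$$
*where the supremum is over nonzero $\alpha\in\mathcal A$ with at most $r$ atoms.*

*Proof.* Fix $s'>s$. Use the prior (9) with $Z=Z_{s'}(\nu)\succeq Z_s(\nu)\succ0$ and $\gamma_j=\sqrt{s'\nu_j/(1-\sigma_j)}$. Lemma C.1 shows that, in probability under the prior,
$$G\to G_*=\operatorname{diag}(1/\sigma_j-1).$$

The eigenvalues of $\Sigma$ other than $1$ are those of $(I+G)^{-1}$. Moreover,
$$\mu^\top\Sigma^{-1}g(\Sigma)\mu=\gamma^\top G(I+G)^{-1}g\big((I+G)^{-1}\big)\gamma .$$
So every deterministic sequence with $G\to G_*$ eventually lies in $\Theta(s,\kappa)$ and is regular, with limit $(s',\nu,\delta_1)$. In particular, the prior mass outside $\Theta(s,\kappa)$ tends to zero. The minimax error is thus at least the Bayes error minus $o(1)$.

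We evaluate the Bayes rule along such a sequence. When $H=\delta_1$, the map $p\mapsto\zeta_p=(1-p)(1-\rho p)/p$ takes $(0,\bar p)$ onto $(0,\infty)$. Each $R_j\hat\mu$ is therefore a fixed positive multiple of some $u_{p_j}$, formed with $\tilde S$.

By (12) and (15) in Appendix B, $\hat\mu^\top R_j\hat\mu$ converges in probability to a finite constant. The second factor in the denominator of $c_j$ equals $1+\frac1n\operatorname{tr}\Sigma R_j+o_P(1)$, because $x_0$ is independent of the training data and $\hat\mu\hat\mu^\top$ has rank one. It also converges. The $c_j$ thus tend to nonnegative constants, not all zero.

Since $x_0^\top R_j\hat\mu=O_P(1)$, the Bayes score equals $x_0^\top w+o_P(1)$. Here $w=\int u_p\,d\alpha$, for a nonzero $\alpha$ with at most $r$ atoms that does not depend on the chosen sequence. Given the training data, $y_0x_0^\top w\sim\mathcal N(w^\top\mu,w^\top\Sigma w)$. By Lemma 4.1, the error tends to $\Phi(-\sqrt{\Lambda_{s'}(\alpha,\nu)})$.

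This holds along every sequence with $G\to G_*$, so the Bayes error has the same limit. Bound $\Lambda_{s'}$ by (8), take the supremum over $\alpha$, and let $s'\downarrow s$. ∎

For a single atom the bound is explicit. Define
$$U(\kappa)=\sup_{0<p<\bar p}\Lambda_s(\delta_p,\delta_{1/\kappa})=\sup_{0<p<\bar p}\frac{s^2(1-\rho p^2)}{s+\rho\,(\kappa-(\kappa-1)p)^2},\tag{11}$$
which is continuous in $\kappa$.

**Corollary 5.3 (One spike).** *If $\kappa(1-\rho)\le1+s$, then $\liminf\mathcal E^*_{n,d}(s,\kappa)\ge\Phi(-\sqrt{U(\kappa)})$.*

*Proof.* By (10),
$$Z_s(\delta_\sigma)=\frac{\sigma\big((1+s)\sigma-(1-\rho)\big)}{1-\sigma},$$
which is positive for all $\sigma\in(1/\kappa,1)$. Apply Proposition 5.2 and let $\sigma\downarrow1/\kappa$. ∎

## 6 The Minimax Error in High Dimension

### 6.1 When Is Fisher's Rule Minimax?

For $\rho\in(0,1)$, the formula of Deev (1970) and Raudys (1972) states that
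$$\mathcal E^F_{n,d}(s)\to\Phi(-\sqrt{V_F}),\qquad V_F=\frac{s^2(1-\rho)}{s+\rho}.$$

**Theorem 6.1 (Sharp threshold).** *Let $\rho\in(0,1)$ and $\kappa_c=(1+s)/(1-\rho)$.*

1. *If $\kappa_c\le\kappa\le\infty$, then $\mathcal E^*_{n,d}(s,\kappa)\to\Phi(-\sqrt{V_F})$.*
2. *If $1<\kappa<\kappa_c$, then $\limsup\mathcal E^*_{n,d}(s,\kappa)<\Phi(-\sqrt{V_F})$. A single ridge discriminant achieves a strict improvement.*

*Proof.* Write $p=1-\varepsilon$. Using $\kappa_c-1=(s+\rho)/(1-\rho)$, direct expansion gives
$$(1-\rho)\big[s+\rho(1+(\kappa_c-1)\varepsilon)^2\big]-(s+\rho)(1-\rho p^2)=\rho(s+\rho)\kappa_c\,\varepsilon^2\ge0 .$$
Hence $U(\kappa_c)=V_F$. Corollary 5.3 gives the lower bound in part 1 at $\kappa=\kappa_c$. It extends to larger $\kappa$ because the parameter sets are nested. Fisher's rule gives the matching upper bound.

For part 2, take $\alpha=t\,\delta_{1-\varepsilon}$ with $t=s(1-\rho)/(s+\rho)$. We have $k_{1-\varepsilon}(\sigma)=1-\varepsilon(1/\sigma-1)+O(\varepsilon^2)$. Substituting into $J$ gives, uniformly for $\sigma\in[1/\kappa,1]$,
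$$J(\alpha,\sigma)=V_F+\frac{2st\rho}{s+\rho}\Big(\kappa_c-\frac1\sigma\Big)\varepsilon+O(\varepsilon^2).$$
If $\kappa<\kappa_c$, the minimum over $\sigma$ exceeds $V_F$ for small $\varepsilon>0$. Apply Proposition 4.2. ∎

### 6.2 The Exact Value

**Theorem 6.2 (Limiting minimax error).** *Let $\rho,s>0$ and $1<\kappa<\infty$, and let $V$ be given by (7). Then*
$$\mathcal E^*_{n,d}(s,\kappa)\to\Phi(-\sqrt V)$$
*in each of the following cases:*

1. *$\kappa(1-\rho)\le1$, and in particular whenever $\rho\ge1$;*
2. *$\kappa(1-\rho)\ge1+s$, where $V=V_F$;*
3. *$s\le8\rho$, where $V=U(\kappa)$.*

*Proof.* The upper bound is Proposition 4.2.

**Case 1.** Let $T\subset(1/\kappa,1)$ be finite and nonempty. Every $\sigma\in T$ satisfies $\rho-1+\sigma>0$, so by (10) every probability measure on $T$ is attainable. By (8) and Fact A.2,
$$\min_{\nu\text{ on }T}\ \sup_{\alpha\ne0}\Lambda_s(\alpha,\nu)=\min_{\nu\text{ on }T}\ \sup_\alpha J(\alpha,\nu)=\sup_\alpha\min_{\sigma\in T}J(\alpha,\sigma)=:V_T .$$
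Proposition 5.2 gives $\liminf\mathcal E^*_{n,d}\ge\Phi(-\sqrt{V_T})$.

It remains to show that $V_T\to V$ as $T$ becomes dense. Only measures $\alpha$ with $J(\alpha,\sigma)\ge0$ at some $\sigma$ matter. For these, the total mass $|\alpha|$ satisfies $\rho|\alpha|^2\le c\le2s|\alpha|$. Hence $|\alpha|\le2s/\rho$ and $c\le4s^2/\rho$. Since $0\le k_p\le1$ and $|k_p'|\le\kappa^2$, the functions $J(\alpha,\cdot)$ share one Lipschitz constant. The claim follows.

**Case 2.** Letting $\varepsilon\to0$ in the expansion of $J$ in the previous proof shows that $V\ge V_F$. Theorem 6.1(1) and Proposition 4.2 together show that $V\le V_F$.

**Case 3.** Fix $p$, and set $k=k_p(1/\kappa)$ and $t=sk(1-\rho p^2)/(sk^2+\rho)$. The quantity $J(t\delta_p,\sigma)$ is a concave function of $k_p(\sigma)\in[k,1]$, so its minimum is at an endpoint. Moreover,
$$J(t\delta_p,1)-J(t\delta_p,1/\kappa)=st(1-k)\,\frac{2\rho-sk(1-k)}{sk^2+\rho}\ge0,$$
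because $k(1-k)\le1/4$. The minimum is thus $J(t\delta_p,1/\kappa)=\Lambda_s(\delta_p,\delta_{1/\kappa})$. Taking the supremum over $p$ gives $V\ge U(\kappa)$.

If $\kappa(1-\rho)\le1+s$, Corollary 5.3 gives the matching lower bound and forces $V=U(\kappa)$. Otherwise Case 2 applies, and letting $p\to1$ in (11) gives $U(\kappa)\ge V_F=V$. ∎

**Example.** Take $s=1$ and $\rho=1/2$, so that $\kappa_c=4$. For every $\kappa\ge4$, the limiting minimax error is Fisher's error $\Phi(-1/\sqrt3)\approx0.282$. For $\kappa=2$, the maximum in (11) is at $p=2-\sqrt2$ and equals $\sqrt2-1$. The limiting minimax error is then approximately $0.260$.

## 7 Conclusion

For balanced Gaussian classes with unknown covariance, Fisher's discriminant is the best affine-invariant classifier, yet it is never minimax in dimension two or more. In the proportional limit, the gap disappears exactly when the allowed condition number reaches $(1+s)/(1-\rho)$. The obstruction is simple: a single low-variance direction carrying the signal removes the worst-case benefit of every regularizer. When $d/n\to\rho\ge1$, positive mixtures of ridge discriminants approach the best guarantee available to any classifier.

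**Limitations and Future Work.** The finite-sample improvement in Theorem 3.4 is nonconstructive and depends on $s$, and we do not quantify its size. In the window $1<\kappa(1-\rho)<1+s$ with $s>8\rho$, we prove that Fisher's rule is asymptotically suboptimal, but we do not determine the minimax error. There, its limit points are only shown to lie between $\Phi(-\sqrt{U(\kappa)})$ and $\Phi(-\sqrt V)$. Unequal class sizes and more than two classes are not treated.

# Appendices

## A Complementary details for Section 3

**Lemma A.1.** *For $2\le d\le n-2$, the function $\mathcal E^F_{n,d}(s)$ is strictly decreasing in $s$.*

*Proof.* By invariance, take $\Sigma=I$ and $\mu=\sqrt s\,e_1$. After rescaling, $\hat\mu$ and $y_0(x_0-\bar x)$ become independent vectors $\xi_i\sim\mathcal N(m_ie_1,I)$, $i=1,2$, where each $m_i$ is a positive multiple of $\sqrt s$. The prediction is correct when $\xi_1^\top S^{-1}\xi_2>0$.

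Let $2\chi$ be the angle between $\xi_1$ and $\xi_2$. Their directions are $\cos\chi\,f\pm\sin\chi\,f'$ for some orthonormal $f,f'$. The prediction is thus correct when
$$\cos^2\!\chi\ f^\top S^{-1}f>\sin^2\!\chi\ f'^\top S^{-1}f'.$$
The law of $S$ is rotation-invariant, so the probability of this event, given $\xi_1,\xi_2$, is a nonincreasing function of $\chi$. By symmetry in the two indices, it suffices to show that $\mathbb P(\angle(\xi_1,\xi_2)\le\psi)$ is nondecreasing in $m_1$ for each $\psi$.

For a unit vector $u$, let $K_u=\{\xi:\angle(u,\xi)\le\psi\}$. Suppose $u\ne u'$ and $u^\top e_1\ge u'^\top e_1$. The reflection exchanging $u$ and $u'$ maps $K_{u'}\setminus K_u$ onto $K_u\setminus K_{u'}$. On the former set it does not decrease the first coordinate, and so does not decrease the density of $\xi_2$. Therefore $\mathbb P(\xi_2\in K_u)$ is a nondecreasing function of $u^\top e_1$. For fixed noise, the first coordinate of $\xi_1/\|\xi_1\|$ is nondecreasing in $m_1$. This proves weak monotonicity.

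The error is real-analytic in $\sqrt s$, equals $1/2$ at $s=0$, and tends to $0$ as $s\to\infty$. It therefore cannot be constant on an interval. ∎

**Fact A.2 (Fan, 1953).** *Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. Suppose $f:\mathcal X\times\mathcal Y\to\mathbb R$ is continuous and convex in $x$, and concave in $y$. Then $\min_x\sup_yf=\sup_y\min_xf$.*

In Theorem 3.4, $\mathcal X$ is the set of priors on $[0,1]$ with the weak topology, $\mathcal Y$ is the set of randomized rules, and $f$ is minus the average error.

## B Complementary details for Section 4

*Proof of Lemma 4.1.* Write $A\asymp B$ if $\operatorname{tr}D(A-B)\to0$ in probability for every deterministic sequence $D$ of bounded trace norm. For $\zeta>0$, let $R=(S+\zeta I)^{-1}$, and let $\tau=\tau(\zeta)$ be the unique positive solution of
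$$\zeta=\tau\Big(1-\rho\Big\langle\frac{\sigma}{\sigma+\tau}\Big\rangle_H\Big).$$
The function $\tau(\cdot)$ is continuous and strictly increasing, and $\tau(\zeta_p)=(1-p)/p$.

We use the following standard deterministic equivalent (Rubio and Mestre, 2011, Theorem 1). Suppose $nS$ is Wishart with $n+O(1)$ degrees of freedom, $\|\Sigma\|$ is bounded, $d/n\to\rho$, and the spectral distribution of $\Sigma$ tends to $H$. Then
$$\zeta R\asymp\tau(\Sigma+\tau I)^{-1}.\tag{12}$$
Taking $D=\Sigma/n$ and $D=I/n$ gives
$$1+\tfrac1n\operatorname{tr}\Sigma R\to\tau/\zeta,\qquad 1-\tfrac1n\operatorname{tr}SR\to\zeta/\tau.\tag{13}$$

**Two resolvents.** Let primes refer to a second penalty $\zeta'\ne\zeta$. Take an independent $x\sim\mathcal N(0,\Sigma)$, put $S_+=S+xx^\top/n$, and denote its resolvents by $R_+,R_+'$. The matrix $nS_+$ can be written as a sum of $n+O(1)$ exchangeable rank-one terms, one of which is $xx^\top$. By the Sherman–Morrison formula,
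$$\mathbb E\operatorname{tr}(DR_+S_+R_+')=(1+o(1))\,\mathbb E\,\frac{x^\top R'DRx}{(1+x^\top Rx/n)(1+x^\top R'x/n)} .$$
The numerator is bounded in $L^2$. The denominator is at least $1$, and by (13) it converges in probability to $\tau\tau'/(\zeta\zeta')$. The right-hand side therefore equals
$$\frac{\zeta\zeta'}{\tau\tau'}\,\mathbb E\operatorname{tr}(DR\Sigma R')+o(1).$$

For the left-hand side, apply (12) and bounded convergence to the identity $R_+S_+R_+'=(\zeta'R_+'-\zeta R_+)/(\zeta'-\zeta)$. The defining equation of $\tau$ gives
$$\frac{\zeta'-\zeta}{\tau'-\tau}=1-\rho\Big\langle\frac{\sigma^2}{(\sigma+\tau)(\sigma+\tau')}\Big\rangle_H .$$
Together these establish, in expectation, the equivalence
$$\frac{\zeta\zeta'}{\tau\tau'}\,R\Sigma R'\asymp\frac{\Sigma(\Sigma+\tau I)^{-1}(\Sigma+\tau'I)^{-1}}{1-\rho\big\langle\frac{\sigma^2}{(\sigma+\tau)(\sigma+\tau')}\big\rangle_H}.\tag{14}$$

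To pass to convergence in probability, write $S=Y^\top Y/n$, where $Y=Y_0\Sigma^{1/2}$ and $Y_0$ is standard Gaussian. Since $\|YR\|\le\sqrt{n/\zeta}$, differentiation shows that $R$ is $O(n^{-1/2})$-Lipschitz in $Y_0$, from Frobenius norm to operator norm. The same bound holds for $\operatorname{tr}(DR\Sigma R')$. By the Gaussian Poincaré inequality, its variance is $O(1/n)$.

Both sides of (14) are continuous in $\zeta'$ in operator norm, uniformly in $n$. So (14) also holds for $\zeta'=\zeta$.

**Quadratic forms.** If $B$ is independent of $\hat\mu$ and has bounded operator norm, a variance calculation gives
$$\hat\mu^\top B\mu=\mu^\top B\mu+o_P(1),\qquad \hat\mu^\top B\hat\mu=\mu^\top B\mu+\tfrac1n\operatorname{tr}\Sigma B+o_P(1).\tag{15}$$
For $\zeta=\zeta_p$ we have $u_p=\frac{\zeta}{p\tau}R\hat\mu$ and $\sigma/(\sigma+\tau)=p\,k_p(\sigma)$. Combine (15) with (12) and (14), taking $D=\mu\mu^\top$ and $D=\Sigma/n$. This gives both stated limits.

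**Estimated penalties.** The matrix $S$ has rank below $n$. Let $\ell_1,\dots,\ell_n$ be its nonzero eigenvalues, padded with zeros. The left side of (6) equals $\big(\frac1n\sum_i(\ell_i+\zeta)^{-1}\big)^{-1}$, which is an increasing bijection of $(0,\infty)$. By (13), it converges pointwise in probability to the strictly increasing function $\tau(\zeta)$. Hence $\hat\zeta_p\to\zeta_p$ in probability, and this argument does not involve $\mu$. Along a regular sequence $\|\hat\mu\|=O_P(1)$, so $\|\hat u_p-u_p\|\to0$ in probability. ∎

## C Complementary details for Section 5

**Lemma C.1 (Concentration of the prior).** *With $Z$ and $\gamma$ as in the proof of Proposition 5.2, $G\to G_*$ in probability under (9).*

*Proof.* For $d\ge r$, the image of Lebesgue measure under $\eta\mapsto\eta^\top\eta$ has density proportional to $(\det G)^{(d-r-1)/2}$ on the positive definite cone. Thus $G$ has density proportional to $e^{n\Psi_n(G)/2}$, where
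$$\Psi_n(G)=\tfrac{d-r-1}{n}\log\det G+\tfrac{n+1}{n}\big[\gamma^\top G(I+G)^{-1}\gamma-\log\det(I+G)\big]-\operatorname{tr}ZG .$$
These functions converge locally uniformly to
$$\Psi(G)=\rho\log\det G+\gamma^\top G(I+G)^{-1}\gamma-\log\det(I+G)-\operatorname{tr}ZG .$$
The gradient of $\Psi$ is
$$\rho G^{-1}+(I+G)^{-1}\gamma\gamma^\top(I+G)^{-1}-(I+G)^{-1}-Z,$$
which vanishes at $G_*$ by (10).

We next show that $G_*$ is the unique maximizer. The map $G\mapsto T=I-(I+G)^{-1}$ is a matrix-concave diffeomorphism onto $\{0\prec T\prec I\}$. If $\rho\ge1$, write
$$\Psi=(\rho-1)\log\det G+\log\det T+\gamma^\top T\gamma-\operatorname{tr}ZG .$$
This is strictly concave in $G$, because $\log\det$ is increasing and strictly concave. If $\rho<1$, write
$$\Psi=\rho\log\det T+(1-\rho)\log\det(I-T)+\gamma^\top T\gamma-\operatorname{tr}Z(I-T)^{-1}+\operatorname{tr}Z .$$
This is strictly concave in $T$, because matrix inversion is convex and $Z\succ0$. In both cases, the critical point is the unique maximizer.

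Finally, let $g_1,\dots,g_r$ be the eigenvalues of $G$. For large $n$,
$$\Psi_n(G)\le\bar\Psi(G):=2\|\gamma\|^2+\sum_i\Big(\max\{\tfrac\rho2\log g_i,\ 2\rho\log g_i\}-\lambda_{\min}(Z)\,g_i\Big).$$
The function $e^{\bar\Psi}$ is integrable, and $\bar\Psi\le\Psi(G_*)-1$ outside some compact subset of the open cone. The unnormalized mass outside this compact set is therefore $O(e^{n(\Psi(G_*)-1)/2})$.

Fix a neighborhood of $G_*$. On the part of the compact set outside this neighborhood, uniform convergence gives $\Psi_n\le\Psi(G_*)-2\delta$ for some $\delta\in(0,1/2)$ and all large $n$. On a sufficiently small fixed ball around $G_*$, we have $\Psi_n\ge\Psi(G_*)-\delta$. The prior mass outside the neighborhood thus tends to zero. ∎
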